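\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\SetAlgorithmName{Mechanism}{mechanism}{}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\mFS}{\mathrm{mFS}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\co}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Pareto Optimality and the Cost of Guessing\\ in Fair Division with Interdependent Values}
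\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms without payments that divide $m$ indivisible goods among agents whose values depend on everybody's private signals. For two equally entitled agents with monotone valuations, Birmpas, Ezra, Leonardi and Russo gave a mechanism with a pure Nash equilibrium that is MMS and EFX for the first agent and envy-free for the second. This equilibrium may be Pareto dominated, and it requires each agent to guess the entire signal of the other.

We improve the result in both respects. In our mechanism, every allocation with these guarantees is an equilibrium outcome. Pareto optimality can therefore be added whenever it is compatible with them, which is always the case for positive additive valuations. Whatever the signal spaces, the guesses are replaced by bids of $m^2-m\log_2 m+O(m)$ bits for additive valuations and $O(2^m/\sqrt m)$ bits for monotone valuations. We prove matching worst-case lower bounds for equilibria in which the agents report their own signals truthfully. The first holds for MMS alone, and the second for EFX alone with submodular valuations. For EF1 with two agents, $\Theta(\log m)$ bits are necessary and sufficient. We also add Pareto optimality to the known guarantee for unequal entitlements, and we observe that with three or more agents, $m$-bit bids support any allocation.
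\end{abstract}

\section{Introduction}

Indivisible goods cannot always be divided without envy, and their allocation is therefore judged by weaker criteria. The main ones are envy-freeness up to one good (EF1) \cite{LMMS,Budish}, envy-freeness up to any good (EFX) \cite{CKMPSW}, the maximin share (MMS) \cite{Budish} and, for unequal entitlements, the AnyPrice share (APS) \cite{BEF}. None of these prevents waste, so one usually asks for Pareto optimality (PO) as well.

Strategic behavior adds a second obstacle. Deterministic truthful mechanisms that allocate all goods give very poor fairness guarantees, even for two additive agents \cite{ABCM}. This led Amanatidis et al.\ \cite{ABFLLR} to examine the pure Nash equilibria (PNE) of non-truthful mechanisms; see \cite{AABFLR} for a recent correction concerning Round-Robin.

Birmpas, Ezra, Leonardi and Russo \cite{BELR} brought this approach to \emph{interdependent values} (IDV) \cite{MW}, where each agent holds a signal that may affect all valuations. For two monotone agents with equal entitlements, they construct a mechanism with a PNE that is MMS and EFX for agent~1 and envy-free (EF) for agent~2, at the true signals. For unequal entitlements, they obtain the APS for one agent and the proportional share for the other, if the latter has an XOS valuation. For three or more agents, they turn any algorithm into a mechanism. In all these equilibria, an agent reports her own signal truthfully and adds a bid that contains the signals of all the others.

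Two of the questions left open in \cite{BELR} are the subject of this paper. Can the fair equilibrium for two agents be made Pareto optimal? And can fair equilibria ask for less than a guess of the other signals?

\subsection{Our Contributions}

We answer the first question positively whenever the required allocation exists. We make the second question quantitative by counting the bits in a bid, and we determine the answer for two agents. We call an equilibrium \emph{honest} if every agent reports her own signal truthfully. The fair equilibria of \cite{BELR} are honest, and so are ours.

The following example shows that with two agents one cannot simply pick a fair and efficient rule and then support it by an equilibrium.

\begin{example}\label{ex}
There are two goods. Agent $i\in\{1,2\}$ values good $a$ at her signal $s_i\in\{2,3\}$ and good $b$ at $1$. When the signals differ, the unique allocation that maximizes the product of the values gives $a$ to the agent with the larger signal and $b$ to the other. It is MMS, EFX and PO. Suppose that some mechanism has this allocation as a PNE outcome both at $(3,2)$ and at $(2,3)$. Combine the equilibrium report of agent~1 at $(3,2)$ with that of agent~2 at $(2,3)$. If agent~1 now receives $a$, she has a profitable deviation at $(2,3)$. If agent~2 receives $a$, he has one at $(3,2)$. Hence there is no such mechanism.
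\end{example}

\noindent The results are organized as follows. Logarithms are in base $2$.
\begin{itemize}[leftmargin=4mm]
\item Section~\ref{sec:equal} treats two monotone agents with equal entitlements. We give a mechanism in which \emph{every} allocation with the guarantees of \cite{BELR} is the outcome of an honest PNE. If agent~1 is strictly monotone and agent~2 is additive, one of these allocations is PO, and neither assumption can be dropped. Bids have $O(2^m/\sqrt m)$ bits, and $m^2-m\log m+O(m)$ bits for additive valuations. In \cite{BELR} a bid is a whole signal, whose length is not bounded in terms of $m$.

\item Section~\ref{sec:unequal} treats arbitrary entitlements. Any share guarantee that can always be met without incentives is met at a PO honest PNE. In particular, PO can be added to the theorem of \cite{BELR} for unequal entitlements with no further assumption.

\item Section~\ref{sec:multi} observes that with three or more agents, it suffices for each agent to name her own bundle, which takes $m$ bits.

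\item Section~\ref{sec:lower}, the main technical part, shows that the bid lengths of Section~\ref{sec:equal} are optimal for honest equilibria. In the worst case, MMS for two additive agents needs $m^2-m\log m-O(m)$ bits, and EFX for two submodular agents needs $\Omega(2^m/\sqrt m)$ bits. Thus two agents may need exponentially longer bids than three. For EF1 the right length is $\Theta(\log m)$, with or without honesty. The lower bound in \cite[Example~1.1]{BELR} says only that some bid is needed.
\end{itemize}
As in \cite{BELR}, we make no claims about running time, and our mechanisms may also have equilibria that are unfair at the true signals. The latter is unavoidable \cite[Theorem~6.1]{BELR}.

\subsection{Further Related Work on Implementation and Communication}

Our mechanisms carry out an agreement when there is one and use a fallback otherwise. This device goes back to Nash \cite{Nash} and is standard in implementation theory \cite{Maskin}. The crossing of two equilibria in Example~\ref{ex} underlies the two-agent conditions of Moore and Repullo \cite{MR} and of Dutta and Sen \cite{DS}. Peleg, Peters and Storcken \cite{PPS} characterize the systems of rights that can be represented by a game form with a PNE at every profile, and they study Pareto optimality of the equilibria. For independent values and equal entitlements, Babaioff and Feige \cite[Proposition~1]{BF} show that every feasible share is guaranteed by some algorithm that has a PNE. Section~\ref{sec:unequal} adapts the ideas of these last two works to the IDV model.

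Reichelstein and Reiter \cite{RR} and Segal \cite{Segal} study the message spaces needed for full Nash implementation. We ask only for one good equilibrium, and we do not charge for reporting the signal. Since the mechanism learns the valuations for free, our lower bounds also differ from those on the communication needed to find a fair allocation \cite{PRcomm}.

Without incentives, EF1 and PO are compatible for additive valuations \cite{CKMPSW}. Mackenzie and Suzuki \cite{MS} recently showed that they are incompatible for two submodular agents, and Teh \cite{Teh} extended this to strictly monotone submodular valuations.

\section{Model}

We use the model of \cite{BELR}. There are $n\ge2$ agents and a nonempty set $M=\{1,\dots,m\}$ of goods. Agent $i$ has a private signal $s_i\in S_i$ and a public entitlement $\alpha_i>0$, with $\sum_i\alpha_i=1$. Let $S=\prod_iS_i$. A \emph{valuation} is a monotone function $u:2^M\to\mathbb R_{\ge0}$ with $u(\emptyset)=0$. A public function $v_i$ assigns to agent $i$ a valuation $v_i(s,\cdot)$ for every $s\in S$. An \emph{allocation} is a partition $A=(A_1,\dots,A_n)$ of $M$. We write $\co T=M\setminus T$, and $T+g$ and $T-g$ for adding and removing a good.

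A valuation $u$ is \emph{strictly monotone} if $u(T+g)>u(T)$ whenever $g\notin T$. It is \emph{submodular} if $u(T+g)-u(T)\ge u(T'+g)-u(T')$ whenever $T\subseteq T'$ and $g\notin T'$. It is \emph{additive} if $u(T)=\sum_{g\in T}u(\{g\})$, and \emph{XOS} if it is a maximum of finitely many additive valuations. An agent has one of these properties if $v_i(s,\cdot)$ has it for every $s$.

\paragraph{Fairness Notions.}
Let agent $i$ have valuation $u$. An allocation $A$ is EF for her if $u(A_i)\ge u(A_j)$ for all $j$. It is EFX (respectively, EF1) for her if, for every nonempty $A_j$, we have $u(A_i)\ge u(A_j-g)$ for every (respectively, some) $g\in A_j$. Her proportional share (PROP) is $\alpha_iu(M)$. Her APS is $\min_p\max\{u(T):p(T)\le\alpha_i\}$, where $p$ ranges over nonnegative prices that sum to $1$. For two agents with equal entitlements, her maximin share and her \emph{min-max fair share} \cite{BL} are
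\[
\MMS(u)=\max_{T\subseteq M}\min\{u(T),u(\co T)\},\qquad
\mFS(u)=\min_{T\subseteq M}\max\{u(T),u(\co T)\}.
\]
An allocation is MMS (PROP, APS) for her if $u(A_i)$ is at least that share. It is PO if no allocation is weakly better for all agents and strictly better for one. Unless we say otherwise, these notions refer to the true valuations $v_i(s,\cdot)$.

\begin{definition}[The Cut-and-Choose Guarantee]
An allocation to two equally entitled agents is \emph{CC-fair} if it is MMS and EFX for agent~1 and EF for agent~2.
\end{definition}

A CC-fair allocation exists for every pair of monotone valuations \cite[Lemma~3.4 and Observation~3.5]{BELR}.

\paragraph{Allocation Mechanisms.}
A mechanism $\cM$ specifies a set of bids $B_i$ for each agent. Agent $i$ submits a report $(r_i,b_i)\in S_i\times B_i$, and the mechanism deterministically returns an allocation $\cM(r,b)$. Its \emph{bid length} is $\log\max_i|B_i|$.

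\begin{definition}[Equilibria]
At the true signal vector $s$ and the reports $(r,b)$, the \emph{perceived valuation} of agent $i$ is $v_i((s_i,r_{-i}),\cdot)$. The reports form a PNE if no agent can obtain a bundle of higher perceived value by changing her own report. The PNE is \emph{honest} if $r=s$.
\end{definition}

In an honest PNE the perceived valuations are the true ones. Honesty matters when bits are counted, since otherwise the field $r_i$ could itself carry a guess.

\paragraph{Counting Set Families.}
A \emph{threshold function} on $\{-1,1\}^m$ is the sign of an affine function that does not vanish on this set. Let $\tau(m)$ be the number of such functions. We use two known estimates.

\begin{theorem}\label{thm:count}
\begin{enumerate}[label=(\alph*)]
\item (Kleitman \cite{Kleitman}) The number of families of subsets of $M$ that are closed under taking subsets is $2^{O(2^m/\sqrt m)}$.
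\item (Kahn, Koml\'os and Szemer\'edi \cite[Section~4]{KKS}; see also \cite[Section~1.4]{BV}) We have $\log\tau(m)=m^2-m\log m\pm O(m)$.
\end{enumerate}
\end{theorem}

\section{Two Agents with Equal Entitlements}\label{sec:equal}

In the mechanism of \cite{BELR}, cut-and-choose determines the allocation. We use it only as a threat. The agents may settle on any allocation, and cut-and-choose is run if they disagree. The threat can be described without reference to signals.

\subsection{The Settle-or-Cut Mechanism}

\begin{theorem}\label{thm:main}
For every instance with two monotone agents and equal entitlements, there is a mechanism with the following properties at every $s\in S$.
\begin{enumerate}[label=(\arabic*)]
\item Every CC-fair allocation is the outcome of an honest PNE. In particular, a CC-fair honest PNE exists, and it can be chosen PO whenever some CC-fair allocation is PO.
\item There is an honest PNE that is PO, is MMS for agent~1, and gives agent~2 at least his min-max fair share.
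\item The PNE in (2) is EF for agent~2 if he is additive. It is EFX for agent~1 if she is strictly monotone, and EF1 for her if she is submodular. In particular, it is CC-fair and PO for positive additive valuations.
\end{enumerate}
The bid length is $O(2^m/\sqrt m)$, and it is at most $m^2-m\log m+O(m)$ if agent~1 is additive.
\end{theorem}

A \emph{pattern} is a family $L\subseteq2^M$ that is closed under taking subsets and contains exactly one of $T$ and $\co T$ for every $T$. It records which side of each cut is left to the cutter. A pattern is \emph{weighted} if it equals $\{T:w(T)<w(\co T)\}$ for an additive valuation $w$. For example, $L_g=\{T:g\notin T\}$ is a weighted pattern for every good $g$.

In Mechanism~\ref{mech:cut}, agent~2 may bid only weighted patterns if agent~1 is additive, and he may bid any pattern otherwise. The reported signals are ignored.

\begin{algorithm}[ht]
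\DontPrintSemicolon
\caption{Settle-or-Cut}\label{mech:cut}
\KwData{Agent 1 bids a proposal $P\subseteq M$ and a cut $X\subseteq M$. Agent 2 bids a proposal $Q\subseteq M$ and a pattern $L$.}
\eIf{$P=Q$}{Let $A_1=P$\;}{Let $A_1$ be the member of $\{X,\co X\}$ that belongs to $L$\;}
\KwResult{The allocation $(A_1,\co{A_1})$.}
\end{algorithm}

\begin{lemma}\label{lem:pattern}
For every valuation $u$ there is a pattern $L$ such that $u(T)\le\MMS(u)$ for all $T\in L$. If $u$ is additive, $L$ can be chosen weighted.
\end{lemma}
\begin{proof}
Put $T$ in $L$ if $u(T)<u(\co T)$, or if $u(T)=u(\co T)$ and $1\notin T$. Then $L$ contains exactly one side of each cut, and every $T\in L$ satisfies $u(T)=\min\{u(T),u(\co T)\}\le\MMS(u)$. If $T'\subseteq T\in L$, then
\[
u(T')\le u(T)\le u(\co T)\le u(\co{T'}).
\]
Either one of these inequalities is strict, or $1\notin T$ and hence $1\notin T'$. In both cases $T'\in L$. If $u$ is additive, then $L$ is the weighted pattern of $w(T)=u(T)+\varepsilon\ind{1\in T}$ for small $\varepsilon>0$.
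\end{proof}

\begin{lemma}\label{lem:eq}
Fix $s$ and let $u_i=v_i(s,\cdot)$. An allocation $A$ is the outcome of an honest PNE of Mechanism~\ref{mech:cut} if and only if
\begin{equation}\label{eq:shares}
u_1(A_1)\ge\MMS(u_1)\qquad\text{and}\qquad u_2(A_2)\ge\mFS(u_2).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:shares} holds. Let $r=s$ and $P=Q=A_1$. Let $X$ attain the minimum in $\mFS(u_2)$, and let $L$ be given by Lemma~\ref{lem:pattern} for $u_1$. The outcome is $A$. If agent~1 deviates, she receives $A_1$ or a member of $L$, and the latter is worth at most $\MMS(u_1)$. If agent~2 deviates, he receives $A_2$, $X$ or $\co X$, and the last two are worth at most $\mFS(u_2)$. Thus the reports form a PNE.

Conversely, consider an honest PNE. Agent~1 can secure $\MMS(u_1)$ by bidding a proposal other than $Q$ and a cut that attains $\MMS(u_1)$. Let $Y\in\{X,\co X\}$ be a side that agent~2 weakly prefers. By monotonicity, we may take $Y\ne\emptyset$. He obtains $Y$ by bidding a proposal other than $P$ and the pattern $L_g$ for some $g\in Y$. Since $u_2(Y)\ge\mFS(u_2)$, both inequalities hold.
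\end{proof}

\begin{lemma}\label{lem:envy}
Let $A$ satisfy \eqref{eq:shares}. If $u_2$ is additive, $A$ is EF for agent~2. If $u_1$ is strictly monotone, $A$ is EFX for agent~1. If $u_1$ is submodular, $A$ is EF1 for agent~1.
\end{lemma}
\begin{proof}
If $u_2$ is additive, then $u_2(A_2)\ge\mFS(u_2)\ge u_2(M)/2$, which is EF. For $g\in A_2$ we have
\[
\min\{u_1(A_1+g),u_1(A_2-g)\}\le\MMS(u_1)\le u_1(A_1).
\]
Hence $u_1(A_1+g)>u_1(A_1)$ implies $u_1(A_2-g)\le u_1(A_1)$. For strictly monotone $u_1$ this applies to every $g\in A_2$. If $u_1$ is submodular and agent~1 is envious, then $u_1(M)>u_1(A_1)$, so it applies to at least one $g\in A_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $A$ is EF for agent~2, then $u_2(A_2)=\max\{u_2(A_1),u_2(A_2)\}\ge\mFS(u_2)$. So every CC-fair allocation satisfies \eqref{eq:shares}, and Lemma~\ref{lem:eq} gives (1). The set of allocations that satisfy \eqref{eq:shares} is thus nonempty, and it is closed under Pareto improvements. A member that maximizes $u_1(A_1)+u_2(A_2)$ is therefore PO, which gives (2). Lemma~\ref{lem:envy} gives (3). Finally, $|B_1|=4^m$, and $|B_2|$ is $2^m$ times the number of allowed patterns. There are at most $\tau(m)$ weighted patterns, so the bid lengths follow from Theorem~\ref{thm:count}.
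\end{proof}

\subsection{Discussion of Mechanism~\ref{mech:cut}}

By part (1), if any mechanism has a CC-fair and PO outcome at $s$, then Mechanism~\ref{mech:cut} has such an equilibrium. The assumptions in part (3) are needed for the allocation to exist at all. If agent~2 need not be additive, there are two strictly monotone submodular valuations with no EF1 and PO allocation \cite{MS,Teh}. If strict monotonicity is dropped, take the additive values $(2,1,0)$ and $(2,0,1)$, as in \cite{PR}. PO forces the second good to go to agent~1 and the third to agent~2. Then EFX fails for whoever misses the first good.

If EF1 is enough for agent~1, the bids can be much shorter. The proof uses the ``lumpy tie'' of Bil\`o et al.\ \cite{Bilo}.

\begin{proposition}\label{prop:ef1}
For two monotone agents, there is a mechanism of bid length at most $2\log(2m)$ that has, at every $s$, an honest PNE that is EF1 for agent~1 and EF for agent~2.
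\end{proposition}
\begin{proof}
In Mechanism~\ref{mech:cut}, restrict $P$, $Q$ and $X$ to the $2m$ sets that are prefixes or suffixes of $(1,\dots,m)$, and allow only the patterns $L_g$. Let $u_i=v_i(s,\cdot)$, and let $g$ be the first good with $u_1(\{1,\dots,g\})\ge u_1(\{g+1,\dots,m\})$. Then also $u_1(\{g,\dots,m\})\ge u_1(\{1,\dots,g-1\})$. Name the sets $\{1,\dots,g-1\}$ and $\{g+1,\dots,m\}$ as $U$ and $W$, in such a way that $u_1(U)\ge u_1(W)$. We obtain
\[
u_1(W+g)\ge u_1(U)\ge u_1(W).
\]
Let $A_2$ be a set in $\{U,W+g\}$ that agent~2 weakly prefers, and let $A_1$ be the other one. This allocation is EF for agent~2 and EF1 for agent~1, and $u_1(A_1)\ge u_1(U)$.

Let $r=s$, $P=Q=A_1$, $X=U$ and $L=L_g$. A deviation of agent~2 gives him $U$ or $W+g$. A deviation of agent~1 gives her $A_1$, or a prefix or suffix that misses $g$ and hence lies in $U$ or in $W$. Neither agent gains.
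\end{proof}

\section{Agents with Unequal Entitlements}\label{sec:unequal}

We now replace cut-and-choose by a threat built from an arbitrary share guarantee. The construction works for any number of agents. For each $i$, let $V_i$ be a nonempty class of valuations and let $\sigma_i:V_i\to\mathbb R$ be a share, which may depend on the entitlements. The shares are \emph{feasible} if for all $(u_1,\dots,u_n)\in\prod_iV_i$, some allocation satisfies $u_i(A_i)\ge\sigma_i(u_i)$ for every $i$.

\subsection{The Settle-or-Demand Mechanism}

\begin{theorem}\label{thm:shares}
Let $n\ge2$ and let $\sigma_1,\dots,\sigma_n$ be feasible. For every instance with $v_i(s,\cdot)\in V_i$ for all $i$ and $s$, there is a mechanism such that at every $s$: (1) some honest PNE is PO and gives every agent her share; (2) every PNE gives every agent her share with respect to her perceived valuation.
\end{theorem}

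A \emph{demand} is a family of bundles. A tuple $(\cU_1,\dots,\cU_n)$ of nonempty sets of demands is \emph{consistent} if for every $(U_1,\dots,U_n)\in\prod_i\cU_i$ there is an allocation with $A_i\in U_i$ for all $i$. By feasibility, we get a consistent tuple by giving agent $i$ the demands $\{T:u(T)\ge\sigma_i(u)\}$ for $u\in V_i$. There are finitely many demands, so we can extend it to a consistent tuple $(\cU_1,\dots,\cU_n)$ that is maximal under inclusion. All demands in this tuple are nonempty. For $u\in V_i$, define
\[
\mu_i(u)=\max_{U\in\cU_i}\min_{T\in U}u(T),\qquad\text{so that}\qquad\mu_i(u)\ge\sigma_i(u).
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Settle-or-Demand}\label{mech:demand}
\KwData{Each agent $j$ bids an allocation $A^j$ and, for every $i\ne j$, a demand $U_j^i\in\cU_j$.}
\eIf{$A^1=\dots=A^n$}{Let $A=A^1$\;}{
For each $j$, let $k(j)$ be the first agent with $A^{k(j)}\ne A^j$\;
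Let $A$ be the first allocation, in a fixed order, with $A_j\in U_j^{k(j)}$ for all $j$\;}
\KwResult{The allocation $A$.}
\end{algorithm}

\begin{lemma}\label{lem:block}
For every $i$ and $u\in V_i$ there are demands $U_j\in\cU_j$, $j\ne i$, such that every allocation with $A_j\in U_j$ for all $j\ne i$ satisfies $u(A_i)\le\mu_i(u)$.
\end{lemma}
\begin{proof}
Let $W=\{T:u(T)>\mu_i(u)\}$. Then $W\notin\cU_i$, by consistency if $W$ is empty and by the definition of $\mu_i$ otherwise. By maximality, adding $W$ to $\cU_i$ destroys consistency. So there are $U_j\in\cU_j$, $j\ne i$, such that no allocation has $A_i\in W$ and $A_j\in U_j$ for all $j\ne i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shares}]
Let $u_i=v_i(s,\cdot)$. Apply consistency to demands that attain the values $\mu_i(u_i)$, and then make Pareto improvements as long as possible. This yields a PO allocation $A$ with $u_i(A_i)\ge\mu_i(u_i)$ for all $i$. Let $r=s$, let everybody propose $A$, and for each $i$ let $(U_j^i)_{j\ne i}$ be given by Lemma~\ref{lem:block} for $u_i$. If agent $i$ deviates but keeps her proposal, the outcome does not change. Otherwise $k(j)=i$ for all $j\ne i$, and she obtains at most $\mu_i(u_i)$. This proves (1).

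For (2), let $u\in V_i$ be the perceived valuation of agent $i$. She can make a proposal that differs from that of another agent, and set all her demands to one that attains $\mu_i(u)$. This secures her at least $\mu_i(u)\ge\sigma_i(u)$.
\end{proof}

\subsection{Discussion of Mechanism~\ref{mech:demand}}

For two agents, the bid lengths of Theorem~\ref{thm:main} suffice for every rule that honest equilibria can support. The argument rests on the intersection condition of \cite{MR,DS}.

\begin{proposition}\label{prop:compress}
Let $n=2$, and suppose that some mechanism has an honest PNE with outcome $f(s)$ at every $s$. Then so does a mechanism of bid length $O(2^m/\sqrt m)$, and of bid length at most $m^2-m\log m+O(m)$ if both agents are additive.
\end{proposition}
\begin{proof}
Let $D_s=\{T:v_1(s,T)\le v_1(s,f_1(s))\}$ and $F_s=\{T:v_2(s,\co T)\le v_2(s,f_2(s))\}$. Combine the equilibrium report of agent~1 at $t$ with that of agent~2 at $s$. The bundle of agent~1 lies in $D_s$, since she cannot gain at $s$. It lies in $F_t$, since agent~2 cannot gain at $t$. Hence $D_s\cap F_t\ne\emptyset$ for all $s,t$.

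In the new mechanism, agent~1 bids a set $P$ and a family $F\in\{F_t:t\in S\}$. Agent~2 bids a set $Q$ and a family $D\in\{D_t:t\in S\}$. Agent~1 receives $P$ if $P=Q$, and a fixed member of $D\cap F$ otherwise. At $s$, the reports with $r=s$, $P=Q=f_1(s)$, $F=F_s$ and $D=D_s$ form a PNE, by the definitions of $D_s$ and $F_s$. The families $D_t$ and $2^M\setminus F_t$ are closed under taking subsets, and for additive agents they are described by threshold functions. Theorem~\ref{thm:count} bounds their number.
\end{proof}

PROP for an XOS agent and APS for a monotone agent form a feasible pair of shares \cite[Lemma~4.3 and Observation~4.4]{BELR}. Theorem~\ref{thm:shares} and Proposition~\ref{prop:compress} therefore strengthen \cite[Theorem~4.1]{BELR} as follows.

\begin{corollary}
Consider two agents with arbitrary entitlements, where agent~1 is XOS and agent~2 is monotone. There is a mechanism that has, at every $s$, an honest PNE that is PROP for agent~1, APS for agent~2, and PO. Its bid length is $O(2^m/\sqrt m)$, and at most $m^2-m\log m+O(m)$ if both agents are additive.
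\end{corollary}

\section{Three or More Agents}\label{sec:multi}

With a third agent, both parties to a dispute can be left with nothing. A version of Nash's demand game \cite{Nash} then gives the conclusion of \cite[Theorem~5.1]{BELR} with short bids. We record this simple fact for comparison with the next section.

\begin{proposition}\label{prop:multi}
For $n\ge3$ monotone agents, there is a mechanism of bid length $m$ in which, at every $s$, every allocation is the outcome of an honest PNE.
\end{proposition}
\begin{proof}
Each agent bids a bundle. If the bids are pairwise disjoint, every agent receives her bid, and agent~1 also receives the unclaimed goods. Otherwise, take the first pair of agents whose bids intersect, and give $M$ to the first agent outside this pair.

Let $r=s$ and let the bids form an allocation $A$. Suppose that agent $i$ deviates. If two bids now intersect, every intersecting pair contains $i$, so she receives nothing. If not, every $j\ne i$ receives a superset of $A_j$, so she receives a subset of $A_i$.
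\end{proof}

\section{Impossibilities for Short Bids}\label{sec:lower}

Throughout this section there are two agents with equal entitlements. The mechanism may be tailored to the instance, and no efficiency is required of it.

\begin{theorem}\label{thm:lower}
For every $m\ge5$ there are instances with finite signal spaces and the following properties.
\begin{enumerate}[label=(\arabic*)]
\item In the first instance the agents are additive and $v_1=v_2$. Every mechanism that has, at every $s$, an honest PNE that is MMS for both agents has bid length at least $m^2-m\log m-O(m)$.
\item In the second instance the agents are strictly monotone and submodular. Every mechanism that has, at every $s$, an honest PNE that is EFX for both agents has bid length $\Omega(2^m/\sqrt m)$.
\end{enumerate}
\end{theorem}

A CC-fair allocation is EFX for both agents, and it is MMS for both if they are additive. So both bid lengths in Theorem~\ref{thm:main} are tight for honest equilibria, even if the agents may exchange roles depending on $s$. The cost comes from interdependence. With independent values $m$ bits suffice: agent~1 bids the cut used in \cite{BELR}, and agent~2 receives the side that he prefers according to $r_2$, with ties broken as there.

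\subsection{A Counting Lemma}

Let ``fair'' mean either MMS for both agents or EFX for both agents. Call a set $\cL$ of patterns \emph{separated} in a class $V$ of valuations if the following two conditions hold.
\begin{enumerate}[label=(S\arabic*)]
\item For every $L\in\cL$ there is $w_L\in V$ with $w_L(T)<w_L(T')$ for all $T\in L$ and $T'\notin L$.
\item For all distinct $L,L'\in\cL$ there are $u,u'\in V$ with this property. If it is fair to give $X$ to an agent with valuation $u$ and $\co X$ to an agent with valuation $u'$, then $u'(\co X)<u'(\co T)$ for all $T\in L\cap L'$.
\end{enumerate}
The first condition forces some report to confine the opponent to $L$. The second says that a report confining the opponent to two patterns at once is too strong for any fair equilibrium.

\begin{lemma}\label{lem:fool}
If $\cL$ is separated in $V$, there is an instance with finite signal spaces and valuations in $V$ in which every mechanism with a fair honest PNE at every $s$ satisfies $|B_1|+|B_2|\ge|\cL|$. If (S2) always holds with $u=u'$, then $v_1=v_2$ in this instance.
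\end{lemma}
\begin{proof}
Make a list $\theta_0,\dots,\theta_{K-1}$ of pairs of valuations. It has one \emph{pattern entry} $(w_L,w_L)$ for each $L\in\cL$. For each two distinct patterns it also has the entries $(u,u')$ and $(u',u)$ from (S2). Let $S_1=S_2=\mathbb Z_K$, and let the pair of valuations at $s$ be $\theta_{s_1+s_2}$. Fix a mechanism and a fair honest PNE at every $s$.

There are $K|\cL|$ signal vectors whose sum indexes a pattern entry. Consider one of them, with pattern $L$. Exactly one agent $i$ has her equilibrium bundle in $L$. Let $j$ be the other agent, and label the signal vector by $(j,s_j,b_j)$, where $b_j$ is his equilibrium bid. By (S1) and the equilibrium condition, every report of $i$ against $(s_j,b_j)$ gives her a bundle in $L$.

There are $K(|B_1|+|B_2|)$ labels. If $|B_1|+|B_2|<|\cL|$, two distinct signal vectors share a label $(j,s_j,b_j)$. They agree in coordinate $j$, so their sums differ, and their patterns $L$ and $L'$ are distinct. Against $(s_j,b_j)$, every report of the other agent $i$ gives her a bundle in $L\cap L'$.

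Now take a signal vector at which $i$ has valuation $u$ and $j$ has valuation $u'$, as given by (S2) for $L$ and $L'$. In its fair honest PNE, let $j$ deviate to $(s_j,b_j)$. He receives $\co T$ for some $T\in L\cap L'$. By (S2) he strictly gains, a contradiction.
\end{proof}

\subsection{MMS for Additive Agents}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Let $\cL$ be the set of all weighted patterns, and let $w_L$ be an additive valuation that defines $L$. Members of $L$ are worth less than $w_L(M)/2$ and all other sets are worth more, so (S1) holds.

Let $L\ne L'$. All patterns have the same cardinality, so there is $Y\in L\setminus L'$. Then $w_L(Y)<w_L(\co Y)$ and $w_{L'}(Y)>w_{L'}(\co Y)$. Choose $\lambda\in(0,1)$ such that $u=\lambda w_L+(1-\lambda)w_{L'}$ satisfies $u(Y)=u(\co Y)$, and put $u'=u$. Then $\MMS(u)=u(M)/2$, so a fair allocation gives each agent exactly $u(M)/2$. For $T\in L\cap L'$, both $w_L$ and $w_{L'}$ strictly prefer $\co T$ to $T$, so $u(\co T)>u(M)/2$. This proves (S2).

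It remains to count. Consider a threshold function $\operatorname{sgn}(c_m+\sum_{j<m}c_jx_j)$ of $m-1$ variables. By symmetry, $\sum_{j\le m}c_jx_j$ does not vanish on $\{-1,1\}^m$. Hence the weights $|c_1|,\dots,|c_m|$ define a weighted pattern. This pattern and the signs of the $c_j$ (counting zero as positive) determine the function. Thus $|\cL|\ge\tau(m-1)/2^m$. By Lemma~\ref{lem:fool} and Theorem~\ref{thm:count}, the bid length is at least
\[
\log\tau(m-1)-m-1\ \ge\ m^2-m\log m-O(m).\qedhere
\]
\end{proof}

\subsection{EFX for Submodular Agents}

For EFX we need many patterns such that, for any two of them, some valuation makes \emph{every} bundle in their intersection fail EFX. We obtain them by perturbing the majority pattern. We use the connection between EFX and local maxima on a Kneser graph, due to Plaut and Roughgarden \cite{PR}.

Fix $M_0\subseteq M$ of odd size $2k+1\in\{m-1,m\}$, so that $k\ge2$. Until the end of the proof of Lemma~\ref{lem:rank}, all sets and complements are taken within $M_0$. Fix distinct goods $z_1,z_2,y\in M_0$, and let
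\[
\cK=\{C:\ |C|=k,\ z_1,z_2\in C,\ y\notin C\},\qquad
|\cK|=\binom{2k-2}{k-2}=\Omega(2^m/\sqrt m).
\]
For $\cC\subseteq\cK$, define
\[
L_\cC=\big(\{T:|T|\le k\}\setminus\cC\big)\cup\{\co C:C\in\cC\}.
\]
This family contains exactly one side of each cut of $M_0$. It is closed under taking subsets: a proper subset of a member either has size less than $k$, or has size $k$ and misses $z_1$. So the families $L_\cC$ are $2^{|\cK|}$ distinct patterns on $M_0$.

\begin{lemma}\label{lem:rank}
Let $\cC\ne\cC'$ and $G=L_\cC\cap L_{\cC'}$. There is a monotone function $\rho:2^{M_0}\to\mathbb Z_{\ge0}$ with $\rho(\emptyset)=0$ such that for every $T\in G$, some $g\in\co T$ satisfies $\rho(\co T-g)>\rho(T)$.
\end{lemma}
\begin{proof}
Let $\cD=\cC\cap\cC'$, so that
\[
G=\big(\{T:|T|\le k\}\setminus(\cC\cup\cC')\big)\cup\{\co C:C\in\cD\}.
\]
In particular, every member of $G$ with more than $k$ goods has exactly $k+1$ goods, contains $y$, and misses $z_1$ and $z_2$. Fix $C_0$ in exactly one of $\cC$ and $\cC'$. Neither $C_0$ nor $\co{C_0}$ is in $G$.

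We will arrange the members of $G$ in a list. Say that a set \emph{precedes} $T\in G$ if it is outside $G$ or is listed before $T$. We need two properties for each $T\in G$:
\begin{enumerate}[label=(\roman*)]
\item every proper superset of $T$ precedes $T$;
\item $\co T-g$ precedes $T$ for some $g\in\co T$.
\end{enumerate}
The list consists of the following seven blocks, in this order.

\begin{enumerate}[label=\arabic*.]
\item \emph{The set $T_0=\co{C_0}-y$.} It is a $k$-set that misses $z_1$, so it is in $G$. A proper superset in $G$ would have $k+1$ goods and contain $y$. It would thus equal $\co{C_0}$, which is not in $G$. This gives (i). Property (ii) holds because $\co{T_0}-y=C_0\notin G$.

\item \emph{All $k$-sets that contain exactly one of $z_1,z_2$.} They are in $G$, and none of their proper supersets is. This gives (i).

Let $H$ be the graph on these sets in which disjoint sets are adjacent. We claim that $H$ is connected. Let $T$ be a vertex, and let $x\in T$ and $x'\notin T$ be goods other than $z_1,z_2$. Then $T$ and $T-x+x'$ have the common neighbor $\co{T+x'}$. Such exchanges connect all vertices that contain $z_1$, and likewise all that contain $z_2$. The edge between $T$ and $\co{T+x'}$ joins the two classes, which proves the claim.

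List the vertices in breadth-first order from $T_1=C_0-z_1+y$, which is disjoint from $T_0$. Every vertex $T$ is then disjoint from an earlier $k$-set. That set has the form $\co T-g$, which gives (ii).

\item \emph{The sets $T=C-z_1$ for $C\in\cD$.} A superset of $T$ of size $k$ is either $C\notin G$ or a set of block~2. Larger supersets contain $z_2$ and so are outside $G$. This gives (i). The set $\co T-y$ has $k+1$ goods and contains $z_1$, so it is outside $G$. This gives (ii).

\item \emph{The sets $T=\co C$ for $C\in\cD$.} Their proper supersets are outside $G$, and $\co T-z_1$ is in block~3. After this block, every set with more than $k$ goods is listed or outside $G$.

\item \emph{The remaining $k$-sets that miss both $z_1$ and $z_2$.} Property (i) holds by the last remark, and $\co T-z_1$ is in block~2.

\item \emph{The $k$-sets in $G$ that contain both $z_1$ and $z_2$.} Again (i) holds, and every set $\co T-g$ with $g\in\co T$ is in block~1 or block~5.

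\item \emph{The remaining members of $G$, by nonincreasing size.} They have at most $k-1$ goods. The order gives (i). Every set $\co T-g$ has more than $k$ goods, which gives (ii).
\end{enumerate}

For $T\in G$, let $\rho(T)$ be the number of sets listed after $T$. For $T\notin G$, let $\rho(T)=|G|$. The empty set is listed last, so $\rho(\emptyset)=0$. Monotonicity follows from (i), since $G$ is closed under taking subsets. The required inequality is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Given a monotone $\rho:2^{M_0}\to\mathbb Z_{\ge0}$ with $\rho(\emptyset)=0$, define for $T\subseteq M$
\[
e(T)=(m+1)\rho(T\cap M_0)+|T|,\qquad\widehat\rho(T)=1-2^{-e(T)}.
\]
Adding a good increases $e$ by at least $1$. So $\widehat\rho$ is a strictly monotone valuation, and each marginal value at $T$ lies between $2^{-e(T)-1}$ and $2^{-e(T)}$. If $T\subsetneq T'$, then $2^{-e(T')}\le2^{-e(T)-1}$, so $\widehat\rho$ is submodular. Moreover,
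\begin{equation}\label{eq:lift}
\rho(T\cap M_0)<\rho(T'\cap M_0)\quad\Longrightarrow\quad\widehat\rho(T)<\widehat\rho(T').
\end{equation}

Let $\cL$ consist of the patterns $\{T\subseteq M:T\cap M_0\in L_\cC\}$ for $\cC\subseteq\cK$. Condition (S1) follows by applying \eqref{eq:lift} to the function $\ind{T\notin L_\cC}$.

For (S2), let $\cC\ne\cC'$, and take $G$ and $\rho$ from Lemma~\ref{lem:rank}. The function $\eta(T)=\ind{M_0\setminus T\in G}$ is monotone, and $\eta(\emptyset)=0$. Put $u=\widehat\rho$ and $u'=\widehat\eta$. Suppose that the agent with valuation $u$ receives $X$, and that the allocation is EFX for her. If $X\cap M_0$ were in $G$, Lemma~\ref{lem:rank} and \eqref{eq:lift} would give a good $g\in M_0\setminus X$ with $u((M\setminus X)-g)>u(X)$. Hence $X\cap M_0\notin G$, that is, $\eta(M_0\setminus X)=0$. On the other hand, $\eta(M_0\setminus T)=1$ whenever $T\cap M_0\in G$. For every such $T$, \eqref{eq:lift} gives $u'(M\setminus X)<u'(M\setminus T)$.

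Thus $\cL$ is separated. By Lemma~\ref{lem:fool}, the bid length is at least $|\cK|-1=\Omega(2^m/\sqrt m)$.
\end{proof}

For the full CC-fair guarantee, in which the roles are fixed, the exponential bound does not need honesty.

\begin{proposition}
For every $m\ge5$ there is a monotone instance in which every mechanism with a CC-fair PNE at every $s$, honest or not, has bid length $\Omega(2^m/\sqrt m)$.
\end{proposition}
\begin{proof}
The signal of agent~1 is a pattern $L$ or a nonempty set $X\subsetneq M$. Her valuation is $\ind{T\notin L}$ in the first case and $\ind{T\supseteq X\text{ or }T\supseteq\co X}$ in the second. The signal of agent~2 is a symbol $*$ or a nonempty set $X\subsetneq M$. His valuation equals hers in the first case and is $\ind{T\not\subseteq X\text{ and }T\not\subseteq\co X}$ in the second. Agent~1 always perceives her true valuation, and so does agent~2 when $s_2\ne*$.

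At $(X,X)$, MMS gives agent~1 a superset of $X$ or of $\co X$, so agent~2 has value $0$. He cannot gain by deviating. Hence, against every report of agent~2, agent~1 can obtain a superset of $X$ or of $\co X$.

At $(L,*)$, EF for agent~2 puts the bundle of agent~1 in $L$. So his equilibrium report confines her to $L$. Suppose that he uses the same report for patterns $L\ne L'$, and take $X\in L\setminus L'$. Then $X\ne\emptyset,M$, and $L\cap L'$ contains no superset of $X$ or of $\co X$. This contradicts the previous paragraph. Therefore $|S_2||B_2|$ is at least the number of patterns, and $|B_2|\ge2^{|\cK|-m}$.
\end{proof}

\subsection{EF1 for Binary Additive Agents}

Finally, we show that Proposition~\ref{prop:ef1} is tight up to a constant factor. The instance is the $m$-good binary version of \cite[Example~1.1]{BELR}.

\begin{theorem}\label{thm:ef1}
Let $S_1=2^M$, let $S_2$ be a singleton, and let $v_1(s,T)=v_2(s,T)=|T\cap s_1|$. Every mechanism that has, at every $s$, a PNE that is EF1 for both agents satisfies $|B_2|\ge\lfloor m/4\rfloor/(3\sqrt m)$. Its bid length is thus at least $\frac12\log m-O(1)$. The equilibria need not be honest.
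\end{theorem}
\begin{proof}
We may assume that $B_2$ is finite. For $b\in B_2$ and $R\subseteq M$, let $h_b(R)$ be the maximum of $|T\cap R|$ over the bundles $T$ that agent~1 can obtain against $b$. She perceives her true valuation, so her value in a PNE with $s_1=R$ and $b_2=b$ is $h_b(R)$. If $|R|$ is even, EF1 forces an equal split of $R$. Hence every $R$ of even size satisfies $2h_b(R)=|R|$ for some $b$.

Start with $R_m=M$, and obtain $R_{t-1}$ from $R_t$ by deleting a uniformly random good. Let $N_b$ be the number of integers $t\in(m/2,m]$ with $2h_b(R_t)=t$. This interval contains at least $\lfloor m/4\rfloor$ even integers, so $\sum_bN_b\ge\lfloor m/4\rfloor$. It suffices to prove that $\mathbb E[N_b]\le3\sqrt m$ for each $b$.

Fix $b$ and let $Z_t=2h_b(R_t)-t$. Deleting a good lowers $h_b$ by $0$ or $1$, so $Z_{t-1}=Z_t\pm1$. Condition on $R_t$, write $z=Z_t$, and fix a bundle that attains $h_b(R_t)$. The value of $h_b$ can drop only if the deleted good lies in this bundle. Therefore
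\[
q:=\Pr[Z_{t-1}=z-1\mid R_t]\le\frac{h_b(R_t)}t=\frac12+\frac z{2t}.
\]
Let $a=\lfloor\sqrt m\rfloor$. Define $\varphi(x)=a^2$ for $x\le0$, $\varphi(x)=(a-x)^2$ for $0\le x\le a$, and $\varphi(x)=0$ for $x\ge a$. For $t>m/2$, we bound $\Delta=\mathbb E[\varphi(Z_{t-1})-\varphi(Z_t)\mid R_t]$.
\begin{itemize}
\item If $z<0$, then $\Delta=0$. If $z\ge a$, then $\Delta\le1$.
\item If $z=0$, then $\Delta=-(1-q)(2a-1)\le\frac12-a$.
\item If $0<z<a$, then $\Delta=1+2(a-z)(2q-1)\le1+2(a-z)z/t\le1+a^2/(2t)\le2$.
\end{itemize}
In all cases $\Delta\le2-(a+1)\ind{Z_t=0}$. Take expectations, sum over $t\in(m/2,m]$, and use $0\le\varphi\le a^2$. This gives
\[
-a^2\le2\lceil m/2\rceil-(a+1)\,\mathbb E[N_b],
\]
so $\mathbb E[N_b]\le(2m+1)/(a+1)\le3\sqrt m$.
\end{proof}

\section{Future Directions}

For two agents with interdependent values, we have shown that Pareto optimality can be added to the known equilibrium guarantees whenever a suitable allocation exists. For equal entitlements, we have also determined how long the bids of an honest fair equilibrium must be.

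Several questions remain. For two additive agents, the optimal bid length for EFX alone, or for EF1 with PO, lies between $\Omega(\log m)$ and $O(m^2)$. We do not know whether the quadratic lower bound for MMS holds without honesty, or how it changes for approximate MMS. It would also be useful to know which fair and efficient equilibria can be found in polynomial time. Finally, we have not addressed the remaining question of \cite{BELR}, which asks for forms of interdependence under which all equilibria can be made fair at the true signals.

\begin{thebibliography}{99}
\small
\bibitem{AABFLR} G.~Amanatidis, H.~Aziz, G.~Birmpas, F.~Fusco, S.~Leonardi, and R.~Reiffenh\"auser. Revisiting the fairness of pure Nash equilibria of Round-Robin. arXiv:2610.23686, 2026.
\bibitem{ABCM} G.~Amanatidis, G.~Birmpas, G.~Christodoulou, and E.~Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. In \emph{EC}, 2017.
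\bibitem{ABFLLR} G.~Amanatidis, G.~Birmpas, F.~Fusco, P.~Lazos, S.~Leonardi, and R.~Reiffenh\"auser. Allocating indivisible goods to strategic agents: Pure Nash equilibria and fairness. \emph{Math. Oper. Res.}, 49(4), 2024.
\bibitem{BEF} M.~Babaioff, T.~Ezra, and U.~Feige. Fair-share allocations for agents with arbitrary entitlements. In \emph{EC}, 2021.
\bibitem{BF} M.~Babaioff and U.~Feige. Fair shares: Feasibility, domination and incentives. arXiv:2205.07519, 2022.
\bibitem{BV} P.~Baldi and R.~Vershynin. Polynomial threshold functions, hyperplane arrangements, and random tensors. arXiv:1803.10868, 2019.
\bibitem{Bilo} V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games Econ. Behav.}, 131, 2022.
\bibitem{BELR} G.~Birmpas, T.~Ezra, S.~Leonardi, and M.~Russo. Fair division with interdependent values. arXiv:2305.14096, 2023.
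\bibitem{BL} S.~Bouveret and M.~Lema\^itre. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. \emph{Auton. Agents Multi-Agent Syst.}, 30(2), 2016.
\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{J. Polit. Econ.}, 119(6), 2011.
\bibitem{CKMPSW} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Trans. Econ. Comput.}, 7(3), 2019.
\bibitem{DS} B.~Dutta and A.~Sen. A necessary and sufficient condition for two-person Nash implementation. \emph{Rev. Econ. Stud.}, 58(1), 1991.
\bibitem{KKS} J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi. On the probability that a random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.}, 8(1), 1995.
\bibitem{Kleitman} D.~Kleitman. On Dedekind's problem: The number of monotone Boolean functions. \emph{Proc. Amer. Math. Soc.}, 21, 1969.
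\bibitem{LMMS} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.
\bibitem{MS} S.~Mackenzie and M.~Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811, 2026.
\bibitem{Maskin} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Rev. Econ. Stud.}, 66(1), 1999.
\bibitem{MW} P.~R. Milgrom and R.~J. Weber. A theory of auctions and competitive bidding. \emph{Econometrica}, 50(5), 1982.
\bibitem{MR} J.~Moore and R.~Repullo. Nash implementation: A full characterization. \emph{Econometrica}, 58(5), 1990.
\bibitem{Nash} J.~Nash. Two-person cooperative games. \emph{Econometrica}, 21(1), 1953.
\bibitem{PPS} B.~Peleg, H.~Peters, and T.~Storcken. Nash consistent representation of constitutions: A reaction to the Gibbard paradox. \emph{Math. Soc. Sci.}, 43, 2002.
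\bibitem{PR} B.~Plaut and T.~Roughgarden. Almost envy-freeness with general valuations. \emph{SIAM J. Discrete Math.}, 34(2), 2020.
\bibitem{PRcomm} B.~Plaut and T.~Roughgarden. Communication complexity of discrete fair division. \emph{SIAM J. Comput.}, 49(1), 2020.
\bibitem{RR} S.~Reichelstein and S.~Reiter. Game forms with minimal message spaces. \emph{Econometrica}, 56(3), 1988.
\bibitem{Segal} I.~R. Segal. Nash implementation with little communication. \emph{Theor. Econ.}, 5, 2010.
\bibitem{Teh} N.~Teh. Fair division with strictly increasing valuations: A tight threshold for two-agent EF1 and PO. arXiv:2607.23367, 2026.
\end{thebibliography}

\end{document}
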